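# Reconstructing Mixtures of Bernoulli Product Distributions by Partial Fractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Dutta and Bläser (2026) showed that a generic mixture of $r$ Bernoulli product distributions on $n$ variables can be recovered exactly from $O(nr^2)$ evaluations of its probability generating polynomial. We derive their theorem from a single identity. It turns the oracle's answers into univariate rational functions whose poles and residues give the parameters, and it also proves that the parameters are unique. The argument uses no eigenvectors, Jacobian, moment completion or tensor uniqueness theorem. The resulting algorithm is deterministic and makes at most $2r^2+(n-1)r$ queries.

## 1. Introduction

A mixture of product distributions describes observations that become independent once a hidden label is known. Reconstruction asks for the frequency of each label and the distribution of each observation under it. Agarwal et al. (2026) solve this problem when the generating polynomial can be evaluated, for example by a probabilistic generating circuit. Their proof passes through several structural and algorithmic stages, which prompts the following question.

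**Guiding Question.** *Can the parameters be read directly from one formula in the oracle's answers?*

**Model.** The oracle evaluates the probability generating polynomial (PGP)

$$f(x_1,\dots,x_n)=\sum_{i=1}^r\mu_i\prod_{j=1}^n\big((1-p_{ij})x_j+p_{ij}\big).\tag{1}$$

The weights $\mu_i$ are positive and sum to $1$. The marginal $p_{ij}\in[0,1]$ is the probability that coordinate $j$ is $0$ in component $i$. Parameters are always understood up to the order of the components.

### 1.1. Our results

We prove Theorem 1.2 of Agarwal et al. (2026) in the following stronger form.

**Theorem 1.1.** *Let $n\ge 2\lceil\log_2 r\rceil+1$. There are a nonzero polynomial $\Delta$ in the marginals $p=(p_{ij})$ and a deterministic algorithm with the following property. Whenever $\Delta(p)\ne0$, the algorithm recovers all parameters of (1) exactly from at most*

$$2r^2+(n-1)r=O(nr^2)$$

*nonadaptive queries in $\{0,1\}^n$, and no other mixture of at most $r$ components has the same PGP.*

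*Remark 1.2.* The algorithm uses field operations and finds the roots of one polynomial of degree $r$. Suppose, as Agarwal et al. do, that the parameters have finite precision, so that they are integer multiples of $2^{-\gamma}$. Then the whole computation is exact and takes $O(nr^2+r^4+r^3\gamma)$ arithmetic operations on rationals of $\mathrm{poly}(r,\gamma)$ bits (Section 4.3).

*Remark 1.3.* Some condition on $n$ is necessary, since one variable cannot identify two components. The algorithm of Agarwal et al. works with blocks of $4r+1$ variables, so Theorem 1.1 includes its range. Appendix A treats smaller $n$ and unknown $r$. It also lowers the query count to $nr+r-1$, the number of free parameters, when $n\ge 2r-1$.

**Genericity.** As in the original theorem, only a proper algebraic set of marginals is excluded, and this set has measure zero. The positive weights are arbitrary and may coincide.

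### 1.2. Related works

**Reconstruction from a PGP.** Agarwal et al. (2026) use a Jacobian rank bound to show that small restrictions retain $r$ components. On each restriction they complete a moment matrix and a moment tensor, whiten, and run the tensor power method. They obtain uniqueness from the theorem of Kruskal (1977) and align the restrictions by a combinatorial argument.

**Matrix pencils.** The pencil used below and its factorization are classical. They go back to latent class analysis (Anderson, 1954; Madansky, 1960) and underlie tensor decomposition by simultaneous diagonalization (Leurgans et al., 1993). Haselby et al. (2023) use that method to complete tensors from few entries. The threshold $2\lceil\log_2r\rceil+1$ for generic identifiability appears in Allman et al. (2009, Corollary 5), where it is deduced from Kruskal's theorem.

The closest works are those of Gordon et al. (2021; 2024). The first uses the same square moment matrices as we do. It computes the power sums $\sum_i\mu_ip_{in}^k$ iteratively, solves a univariate moment problem, and then solves for the other marginals. The second (Section 3.1) contains the simplest earlier argument we know. It diagonalizes two matrices, pairs their eigenvectors, and solves linear systems for the weights and for the marginals on each side of the pencil. It invokes Kruskal's theorem for uniqueness. Both papers also handle sampling error, which we do not.

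### 1.3. Our perspective and comparison

Applied to $r\times r$ moment matrices, the earlier pencil methods would also give $O(r^2+nr)$ queries. Our contribution is the shorter argument. We invert the pencil and multiply it on both sides by vectors of oracle answers. Its unknown factors then cancel, so we never compute, normalize or pair their columns. One formula gives the weights, the marginals and uniqueness.

Reading parameters from the partial fractions of such an expression is a familiar idea for transfer functions in control theory (Gilbert, 1963). Our function $F_\emptyset$ is also the generating function of the power sums of Gordon et al. (2021).

## 2. Proof idea and algorithm overview

For $S\subseteq[n]$, write $p_i(S)=\prod_{j\in S}p_{ij}$. Setting $x_j=0$ for $j\in S$ and $x_j=1$ otherwise in (1), we obtain with one query the moment

$$m(S)=\sum_{i=1}^r\mu_i\,p_i(S).\tag{2}$$

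We want the individual terms of this sum for $S=\emptyset$ and $S=\{j\}$. To separate them, we compute the same sum with its $i$th term divided by $z-p_{in}$, where $z$ is an indeterminate. Each component then sits at its own pole, and that pole is the same for every $S$.

Section 3 defines $\Delta$. Section 4.1 proves the identity, and Section 4.2 deduces the theorem. These three parts use no cited result.

## 3. Generic marginals give invertible matrices

Partition $[n-1]$ into sets $L$ and $R$, each of size at least $\lceil\log_2r\rceil$. Fix distinct subsets $A_1,\dots,A_r$ of $L$ and distinct subsets $B_1,\dots,B_r$ of $R$, with $A_1=B_1=\emptyset$. Define two $r\times r$ matrices and a polynomial by

$$U_{ki}=p_i(A_k),\qquad V_{i\ell}=p_i(B_\ell),\qquad \Delta=\det U\cdot\det V\cdot\prod_{i<i'}(p_{in}-p_{i'n}).$$

**Proposition 3.1.** *The polynomial $\Delta$ is nonzero.*

*Proof.* We have $\det U=\sum_\sigma\operatorname{sgn}(\sigma)\prod_i\prod_{j\in A_{\sigma(i)}}p_{ij}$. The monomial belonging to $\sigma$ determines every set $A_{\sigma(i)}$, and hence determines $\sigma$. So no terms cancel. The same applies to $\det V$, and the remaining factors are nonzero. $\square$

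## 4. Partial fractions to recover parameters

### 4.1. Extracting rational functions from the PGP

For $S\subseteq[n-1]$, arrange oracle answers into an $r\times r$ matrix $M(z)$, a row vector $a_S$ and a column vector $b_S$:

$$\begin{aligned}
M(z)_{k\ell}&=z\,m(A_k\cup B_\ell)-m(A_k\cup B_\ell\cup\{n\}),\\
(a_S)_\ell&=m\big((S\cap L)\cup B_\ell\big),\\
(b_S)_k&=m\big(A_k\cup(S\cap R)\big).
\end{aligned}$$

**Proposition 4.1.** *Let the $\mu_i$ and $p_{ij}$ be any real numbers for which $\det M(z)$ is not the zero polynomial. Then*

$$F_S(z):=a_S\,M(z)^{-1}\,b_S=\sum_{i=1}^r\frac{\mu_i\,p_i(S)}{z-p_{in}}.\tag{3}$$

*Proof.* All the unions above are disjoint, and $p_i$ is multiplicative on disjoint unions. Hence (2) gives, for all parameter values,

$$M(z)=U\operatorname{diag}\big(\mu_i(z-p_{in})\big)\,V,\qquad a_S=\alpha V,\qquad b_S=U\beta,\tag{4}$$

where $\alpha_i=\mu_ip_i(S\cap L)$ and $\beta_i=\mu_ip_i(S\cap R)$. Since $M(z)$ is invertible over $\mathbb R(z)$, so are its three square factors. In $a_SM(z)^{-1}b_S$ the matrices $U$ and $V$ cancel, leaving

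$$\sum_{i=1}^r\frac{\alpha_i\beta_i}{\mu_i(z-p_{in})}.$$

Finally, $\alpha_i\beta_i=\mu_i^2\,p_i(S)$. $\square$

### 4.2. Reconstructing the parameters

---
**Algorithm 1** Reconstruction by partial fractions

1. Query the moments that occur in $M(z)$, and in $a_S,b_S$ for $S=\emptyset,\{1\},\dots,\{n-1\}$.
2. Output the poles of $F_\emptyset$ as $p_{1n},\dots,p_{rn}$.
3. For $i\in[r]$ and $j<n$, output
$$\mu_i=\operatorname*{Res}_{z=p_{in}}F_\emptyset,\qquad p_{ij}=\frac1{\mu_i}\operatorname*{Res}_{z=p_{in}}F_{\{j\}}.$$
---

*Proof of Theorem 1.1.* Take $\Delta$ from Section 3 and suppose $\Delta(p)\neq0$.

**Correctness.** By (4), $M(z)$ is invertible, so (3) holds. The numbers $p_{in}$ are distinct and the weights are nonzero. Thus $F_\emptyset$ has exactly the $r$ poles $p_{in}$, with residues $\mu_i$. The residue of $F_{\{j\}}$ at $p_{in}$ is $\mu_ip_{ij}$.

**Queries.** The matrix $M(z)$ costs $2r^2$ queries. The first row and column of its coefficient of $z$ are $a_\emptyset$ and $b_\emptyset$. For $j\in L$ we have $b_{\{j\}}=b_\emptyset$, and for $j\in R$ we have $a_{\{j\}}=a_\emptyset$. So each $j<n$ costs at most $r$ more queries.

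**Uniqueness.** Let $(\mu',p')$ be any mixture of at most $r$ components with the same PGP, padded to $r$ components with zero weights. It has the same $M(z)$, $a_S$ and $b_S$, so (3) holds for it too. Since $F_\emptyset$ has $r$ distinct poles, the numbers $p'_{in}$ are these poles in some order. Comparing residues gives $(\mu',p')=(\mu,p)$ after reordering. $\square$

### 4.3. Running time and precision analysis

We now justify Remark 1.2. Choose the sets $A_k,B_\ell$ to have size at most $\lceil\log_2r\rceil$, so that every oracle answer has $O(\gamma\log 2r)$ bits. By (4), the roots of $\chi(z)=\det M(z)$ are the $p_{in}$, and they are simple. Cramer's rule therefore gives

$$\operatorname*{Res}_{z=p_{in}}F_S=a_SK_ib_S,\qquad K_i=\frac{\operatorname{adj}M(p_{in})}{\chi'(p_{in})}.$$

First compute $\chi$ and $\operatorname{adj}M$ by Gaussian elimination at the nonroots $z=2,\dots,r+2$, followed by interpolation. This takes $O(r^4)$ operations.

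Next find the roots. Let $v(t)$ count the sign changes at $t$ in the sequence that starts with $\chi,\chi'$ and continues with negated Euclidean remainders. Sturm's theorem (see Basu et al., 2006, Chapter 2) states that $\chi$ has $v(s)-v(t)$ distinct roots between any two nonroots $s<t$. All our roots lie on the grid $2^{-\gamma}\mathbb Z\cap[0,1]$. Binary search, testing halfway between adjacent grid points, finds the $i$th smallest root exactly with $O(\gamma)$ evaluations of $v$. Each evaluation costs $O(r^2)$ operations, so all roots cost $O(r^3\gamma)$.

Finally compute all $K_i$, $a_\emptyset K_i$ and $K_ib_\emptyset$ in $O(r^4)$ operations. Each of the $nr$ residues is then one inner product of length $r$. The total is $O(nr^2+r^4+r^3\gamma)$. Gaussian elimination, interpolation and Euclid's algorithm on reduced fractions have polynomial bit growth (see von zur Gathen & Gerhard, 2013), so all numbers have $\mathrm{poly}(r,\gamma)$ bits.

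## 5. Conclusion and future directions

Exact reconstruction and generic identifiability both follow from identity (3). The proof depends on exact oracle answers. With noisy answers the conditioning of $U$ and $V$ matters, and it would be useful to know how to choose the sets $A_k,B_\ell$ to control it with few additional queries.

## A. Other ranges of $n$ and $r$

This appendix proves the claims of Remark 1.3. Theorem 1.1 does not depend on it.

**Few variables.** If $n\le2\lceil\log_2r\rceil$, then $2^n<4r^2$. Querying all of $\{0,1\}^n$ determines the multilinear polynomial $f$. Hence $O(r^2)$ queries determine the parameters whenever $f$ does, and at finite precision an exhaustive search finds them. We claim no efficient running time in this range.

**Unknown number of components.** Suppose we know only a bound $\bar r\ge r$ with $n\ge2\lceil\log_2\bar r\rceil+1$. Choose $\bar r$ sets on each side as in Section 3, and define $U,V,\Delta$ from the first $r$ of them. By (2), the $\bar r\times\bar r$ matrix $\big(m(A_k\cup B_\ell)\big)$ is a sum of $r$ matrices of rank one. Its leading $r\times r$ block is $U\operatorname{diag}(\mu_i)V$, which is invertible when $\Delta(p)\ne0$. Its rank is therefore exactly $r$, so $\bar r^2$ queries reveal $r$.

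**Many variables.** If $n\ge2r-1$, take $|L|,|R|\ge r-1$, and let $A_2,\dots,A_r$ and $B_2,\dots,B_r$ be singletons. For the $2r-2$ indices $j$ in these singletons, $a_{\{j\}}$ and $b_{\{j\}}$ are already a row and a column of $\big(m(A_k\cup B_\ell)\big)$. Also, $m(\emptyset)=1$ needs no query. The number of queries is thus

$$2r^2-1+(n-2r+1)\,r=nr+r-1.$$
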